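# Long-Horizon Mean-Variance Control under State-Proportional Constraints That Exclude a Riskless Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean-variance problem for a scalar linear diffusion with constant coefficients, a positive initial state and the control constraint $Hu\le d|x|$. We assume that the feasible gains form a bounded set, that the control noise is nondegenerate, and that no feasible gain removes the noise. Long-only, fully invested portfolios are the main example. The best ratio of mean to standard deviation at horizon $T$ is shown to depend on two static quadratic programs, which give the largest logarithmic growth rate $g_0$ and the smallest root-mean-square growth rate $g_2$. The ratio has a positive limit if $g_2<g_0$, equals $T^{-1/4+o(1)}$ if $g_2=g_0$, and decays at an explicit exponential rate if $g_2>g_0$. In the first case we determine the efficient frontier up to a factor $1+o(1)$, in terms of that limit, for targets up to $\exp(g_0T+O(\sqrt T))$. It is a hyperbola with a Gaussian correction at its upper end.

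## 1 Introduction

This paper concerns the mean-variance (MV) problem for a scalar stochastic system whose control obeys $Hu\le d|x|$. Wu, Gao, Lu and Li [16] solved the continuous-time linear-quadratic (LQ) problem under this constraint by means of two Riccati equations. Unlike a cone constraint, it can forbid $u=0$, because $d$ may have negative entries. The band $0.2|x|\le u_i\le0.8|x|$ in their first example is of this kind, and so is Markowitz's original requirement [12] that a portfolio be long-only and fully invested. The MV application in [16], however, uses only cones. Its reduction to an LQ problem shifts the state by a target, and the shift destroys homogeneity when $d\ne0$. We ask what the efficient frontier looks like when the constraint never lets the controller switch the noise off.

Continuous-time MV theory mostly allows a riskless position. Zhou and Li [18] treat the unconstrained market, Li, Zhou and Lim [11] the no-shorting constraint, and Hu and Zhou [6] general cones. With constant coefficients and a profitable feasible direction, the frontier in these models is a line whose slope grows exponentially with the horizon. Bankruptcy prohibition is studied in [2, 10], and bounds on portfolio proportions are handled numerically in [15]. Recent LQ work covers mean-field models with cone constraints [9] and interval constraints on a scalar control [19].

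The results closest to ours are for markets without a riskless asset, due to Yao, Li and Chen [17] and Černý, Czichowsky and Kallsen [4]. There, short sales and negative wealth are unrestricted, the value function is quadratic, and the frontier is an exact hyperbola. Those methods do not apply when the proportions are bounded. We know of no earlier description of the long-horizon frontier in that case.

We prove three results for constant coefficients, under Assumptions 1 and 2 below. Let $g_0$ be the largest logarithmic growth rate of the state and $g_2$ the smallest growth rate of its root mean square.

First, when $g_2<g_0$, we obtain the frontier up to a factor $1+o(1)$ for targets up to $\exp(g_0T+O(\sqrt T))$. In particular, all target growth rates strictly between $g_2$ and $g_0$ have the same limiting ratio of mean to standard deviation. Second, whatever the order of $g_0$ and $g_2$, we find the exponential growth rate of the minimal variance for every efficient target growth rate below the maximal one. Third, we show that the best ratio stays away from zero if and only if $g_2<g_0$, and we find its rate of decay otherwise.

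The proofs use several known ideas. These are the numéraire property of the Kelly portfolio [7, 8], its asymptotic optimality for reaching a goal [3], tracking by two opposing drifts [1], and the link between power utility and large deviations of wealth [14]. The main new step is the plateau property of Theorem 1.

Section 2 states the problem. Section 3 derives the frontier when $g_2<g_0$, and Section 4 treats the general case. Section 5 applies the results to portfolio selection. Examples are in Section 6, and Section 7 concludes.

*Notation.* A prime denotes transposition, $\Phi$ is the standard normal distribution function, and $\|Y\|_2=(E[Y^2])^{1/2}$. We write $E_t$ for expectation given $\mathcal F_t$, and $E[Y;\mathcal E]$ for $E[Y\mathbf 1_{\mathcal E}]$. The infimum in a problem $(\mathcal P)$ is $v(\mathcal P)$.

## 2 Problem Formulation

### 2.1 The Constrained Mean-Variance Problem

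Let $W$ be an $m$-dimensional Brownian motion with augmented filtration $\{\mathcal F_t\}$. For constants $A\in\mathbb R$, $B\in\mathbb R^n$, $C\in\mathbb R^m$ and $D\in\mathbb R^{n\times m}$, consider
$$
dx(t)=(Ax(t)+B'u(t))\,dt+(x(t)C'+u(t)'D)\,dW(t),\qquad x(0)=x_0>0. \tag{1}
$$
Controls are progressively measurable and square integrable. For a constant matrix $H$ and vector $d$, they satisfy
$$
Hu(t)\le d\,|x(t)|. \tag{2}
$$
Define
$$
\mathcal K=\{K\in\mathbb R^n: HK\le d\},\qquad \mu(K)=A+B'K,\qquad s(K)=|C+D'K|.
$$
The following two assumptions hold throughout.

**Assumption 1.** The set $\mathcal K$ is nonempty and bounded.

**Assumption 2.** $DD'\succ0$, and $s(K)>0$ for every $K\in\mathcal K$.

By compactness, $0<s_-\le s(K)\le s_+$ on $\mathcal K$ for some constants $s_\pm$. A *gain process* is a progressively measurable process with values in $\mathcal K$.

Since $\mathcal K$ is bounded, (2) means that $u=K|x|$ for a gain process $K$. Then (1) is a linear equation with bounded random coefficients, so $x$ stays positive. Hence $x=x_0X^K$, where
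$$
\log X^K(t)=\int_0^t\big(\mu(K)-\tfrac12s(K)^2\big)\,dr+\int_0^t(C+D'K)'\,dW. \tag{3}
$$
We normalize $x_0=1$ and usually omit the superscript. For a target $z>0$, the problem is
$$
(\mathcal P^T_{\rm MV}(z))\qquad \min_{K(\cdot)}\ {\rm Var}[X(T)]\quad\text{s.t.}\quad E[X(T)]=z .
$$

### 2.2 Growth Rates and the Best Ratio

For real $p$, put
$$
h_p(K)=\mu(K)+\tfrac{p-1}{2}\,s(K)^2 ,
$$
and define
$$
g_p=\max_{K\in\mathcal K}h_p(K)\quad(0\le p\le1),\qquad g_2=\min_{K\in\mathcal K}h_2(K). \tag{4}
$$
For $p\in[0,1)\cup\{2\}$ the optimizer $K_p$ is unique, because $DD'\succ0$. It therefore depends continuously on $p\in[0,1)$. We write $s_p=s(K_p)$ and $X_p=X^{K_p}$.

The gain $K_0$ is the Kelly gain. The gain $K_2$ solves the LQ problem of [16] with cost $E[x(T)^2]$, and $e^{2g_2T}$ is the corresponding Riccati solution $\hat G(0)$.

For $T>0$, let
$$
\kappa_T=\inf_{K(\cdot)}\frac{E[X(T)^2]}{(E[X(T)])^2},\qquad
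S_T=\sup_{K(\cdot)}\frac{E[X(T)]}{\sqrt{{\rm Var}[X(T)]}}=\frac1{\sqrt{\kappa_T-1}} .
$$
We call the first quotient the *moment ratio* of the gain process. A deterministic gain has moment ratio $\exp\int_0^Ts(K)^2dt\ge e^{s_-^2T}$. Only a gain that reacts to the noise can keep it bounded.

## 3 Solution Procedure for Problem $(\mathcal P^T_{\rm MV})$ when $g_2<g_0$

### 3.1 Basic Properties

The results of Sections 3.1 and 3.2 do not use the order of $g_0$ and $g_2$.

**Lemma 1.** *The following statements hold for every gain process.*

*(i) For real $p$, the process $Z_p(t)=X(t)^p\exp(-p\int_0^th_p(K)\,dr)$ is a martingale. Under the measure with density $Z_p(T)$, the drift of $\log X$ is $h_0(K)+ps(K)^2$. Moreover, $e^{-2g_2t}X(t)^2$ is a submartingale, and $e^{-pg_pt}X(t)^p$ is a supermartingale for $0<p\le1$.*

*(ii) The process $X/X_0$ is a supermartingale.*

*(iii) Split the state into two nonnegative accounts, each run with its own gain process, and allow transfers between them at finitely many fixed times. Then their sum is generated by a gain process. In particular, the attainable terminal states form a convex set.*

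*(iv) For $0<L\le T$ and $\mathcal E\in\mathcal F_{T-L}$,*
$$
P(\mathcal E)\,E[X(T)^2;\mathcal E]\ \ge\ \kappa_L\,\big(E[X(T);\mathcal E]\big)^2 . \tag{5}
$$
*In particular, $\kappa_T$ is nondecreasing in $T$.*

*Proof.* By (3), $Z_p$ is the stochastic exponential of $p\int(C+D'K)'dW$, whose integrand is bounded. Part (i) follows from Girsanov's theorem and (4).

By Itô's formula, the drift of $X/X_0$ is $(X/X_0)\nabla h_0(K_0)'(K-K_0)$. This is nonpositive because $K_0$ maximizes $h_0$ on the convex set $\mathcal K$, which proves (ii).

In (iii), the gain of the sum is the average of the two gains weighted by the account sizes. It therefore lies in $\mathcal K$.

For (iv), put $t=T-L$ and write $K$ as a nonanticipating Borel functional of $W$. Freezing the path on $[0,t]$ gives a gain process for the Brownian motion $W(t+\cdot)-W(t)$. We call it the *continuation* of $K$. Its moment ratio is at least $\kappa_L$, so
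$$
E_t[X(T)^2]\ge\kappa_L\,(E_t[X(T)])^2\quad\text{a.s.} \tag{6}
$$
Integrating over $\mathcal E$ and applying the Cauchy–Schwarz inequality gives (5). ∎

Thus $\kappa_T$ increases to a limit $\kappa_\infty\le\infty$, and $S_T$ decreases to $S_\infty=(\kappa_\infty-1)^{-1/2}$.

**Lemma 2.** *Let $c\in\mathbb R$ and $\nu,\theta>0$ satisfy*
$$
s(K)^2\ge\nu^2+(\mu(K)-c)^2/\theta^2\qquad\text{for all }K\in\mathcal K. \tag{7}
$$
*Then*
$$
1-\frac1{\kappa_T}\ \ge\ \frac{\nu^2}{\nu^2+\theta^2}\Big(1-e^{-(\nu^2+\theta^2)T}\Big),\qquad S_\infty\le\frac\theta\nu .
$$
*Such constants always exist, so $\kappa_T>1$ for every $T>0$.*

*Proof.* Fix a gain process. Put $Y=X/E[X]$ and $k(t)=E[Y(t)^2]$. Then $E[Y(Y-k)]=0$ and $E[(Y-k)^2]=k^2-k$. For almost every $t$,
$$
\begin{aligned}
\dot k&=E[(2\mu+s^2)Y^2]-2kE[\mu Y]\\
&=E[s^2Y^2+2(\mu-c)Y(Y-k)]\ \ge\ \nu^2k-\theta^2(k^2-k).
\end{aligned}
$$
The last step uses (7) and completes the square. Hence $w=1-1/k$ satisfies $\dot w\ge\nu^2-(\nu^2+\theta^2)w$ and $w(0)=0$. Both bounds follow by integration. Finally, (7) holds with $\nu=s_-/2$, $c=0$ and $\theta$ large. ∎

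It is convenient to work with second moments. For $0<z\le e^{g_1T}$, let
$$
F_T(z)=\inf\{E[X(T)^2]:\ E[X(T)]\ge z\}.
$$
This function is nondecreasing in $z$.

The gain $K_2$ has the smallest second moment, so targets below its mean $e^{\mu(K_2)T}$ are inefficient. For any other target, a terminal state with mean above $z$ can be mixed with $X_2(T)$ to have mean exactly $z$. This does not increase its $L^2$ norm. Consequently,
$$
v(\mathcal P^T_{\rm MV}(z))=F_T(z)-z^2,\qquad e^{\mu(K_2)T}\le z\le e^{g_1T}. \tag{8}
$$

### 3.2 Plateau Property

The definition of $\kappa_T$ does not say at which means it is approached. The next theorem shows that a finite limit is approached over an arbitrarily wide range of means.

**Theorem 1.** *Suppose that $\kappa_\infty<\infty$, and let $\eta>0$ and $\rho>1$. There exist $L>0$, $a>0$ and two gain processes on $[0,L]$ with the following property. For each $z\in[a/\rho,a\rho]$, a convex combination of their terminal states, with weights affine in $z$, satisfies*
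$$
E[X(L)]=z,\qquad E[X(L)^2]\le(\kappa_\infty+\eta)z^2 .
$$

*Proof.* We first show that there is $\alpha>0$ such that every gain process satisfies
$$
P(X(1)\ge2\rho)\ge\alpha,\qquad P(X(1)\le1/(2\rho))\ge\alpha. \tag{9}
$$
Let $M=\int_0^1(C+D'K)'dW$. For real $\lambda$ we have $e^{\lambda^2s_-^2/2}\le E[e^{\lambda M}]\le e^{\lambda^2s_+^2/2}$. The Paley–Zygmund inequality gives
$$
P\big(\lambda M\ge\tfrac12\lambda^2s_-^2-\log2\big)\ge\tfrac14e^{\lambda^2s_-^2-2\lambda^2s_+^2}.
$$
The difference $\log X(1)-M$ is bounded uniformly over gain processes. Taking $|\lambda|$ large, with either sign, proves (9).

Choose $\varepsilon>0$ with $4\varepsilon(1+1/\eta)<\alpha$, and choose $L$ with $\kappa_L+\varepsilon>\kappa_\infty$. Since $\kappa_{L+1}\le\kappa_\infty$, some gain process on $[0,L+1]$ has moment ratio below $\kappa_L+\varepsilon$. For this process, put
$$
a=E[X(L+1)],\qquad U=E_1[X(L+1)]/a,\qquad V=E_1[X(L+1)^2]/a^2 .
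$$
By (6), $V\ge\kappa_LU^2$. Also,
$$
E[V-\kappa_LU^2]+\kappa_L{\rm Var}[U]=E[V]-\kappa_L<\varepsilon .
$$
Apply the Markov and Chebyshev inequalities. Outside an event of probability at most $4\varepsilon(1+1/\eta)<\alpha$, we have $|U-1|\le1/2$ and $V-\kappa_LU^2\le\eta/4$. These imply
$$
\tfrac12\le U\le2,\qquad V\le(\kappa_\infty+\eta)U^2. \tag{10}
$$
Thus (10) holds on a part of positive probability of each event in (9).

Pick a path on $[0,1]$ from each of these parts, outside the exceptional null sets, and take its continuation. Started from the state $1$, the continuation has mean $aU/X(1)$ and moment ratio $V/U^2$. One of the two means is at most $a/\rho$, and the other is at least $a\rho$.

Both terminal states lie in the convex cone $\{Y:\|Y\|_2\le\sqrt{\kappa_\infty+\eta}\,E[Y]\}$. Lemma 1(iii) completes the proof. ∎

In words, the noise in the first unit of time cannot be avoided. A nearly optimal policy must therefore be able to absorb a large early gain or loss at almost no cost.

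### 3.3 The Efficient Frontier

We first reach one target growth rate between $g_2$ and $g_0$.

**Lemma 3.** *Let $g_2<c<g_0$. Then $\kappa_\infty<\infty$. For each $\eta>0$ there are $T_0>0$ and gain processes $K^\ell$ on $[0,\ell]$, depending measurably on $\ell\ge T_0$, such that*
$$
E[X(\ell)]\ge e^{c\ell},\qquad E[X(\ell)^2]\le(\kappa_\infty+\eta)e^{2c\ell}.
$$

*Proof.* Let $\varphi:\mathbb R\to\mathcal K$ equal $K_0$ on $(-\infty,0]$, equal $K_2$ on $[1,\infty)$, and be affine on $[0,1]$. For $y_0\in\mathbb R$, use the feedback
$$
K(t)=\varphi(y(t)),\qquad y(t)=y_0+\log X(t)-ct. \tag{11}
$$
The equation for $y$ has bounded Lipschitz coefficients. Its generator satisfies
$$
\mathcal Le^{py}=p\,\big(h_p(\varphi(y))-c\big)\,e^{py}.
$$

Choose $\beta>0$ so small that $h_{-\beta}(K_0)>c$. For $p=2$, the factor multiplying $e^{py}$ is a negative constant on $[1,\infty)$. For $p=-\beta$, it is a negative constant on $(-\infty,0]$. Each exponential is bounded on the complementary half-line.

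Hence $f(y)=e^{2y}+e^{-\beta y}$ satisfies $\mathcal Lf\le-\delta f+\Gamma_0$ for some $\delta,\Gamma_0>0$. By Dynkin's formula and Gronwall's inequality, there is a constant $\Gamma$, independent of $y_0$, such that
$$
\limsup_{t\to\infty}E\big[e^{2y(t)}+e^{-\beta y(t)}\big]<\Gamma. \tag{12}
$$
Jensen's inequality gives $E[e^{y}]\ge(E[e^{-\beta y}])^{-1/\beta}$. Therefore $\kappa_\infty\le\Gamma^{1+2/\beta}$.

Now fix $\eta_1>0$ and $\rho>1$, and take $L$ and $a$ from Theorem 1 with these parameters. Put
$$
\bar z=(1+\eta_1)e^{c\ell},\qquad y_0=\log\frac{a}{1+\eta_1}-cL .
$$
Note that $y_0$ does not depend on $\ell$. Use (11) until time $\ell-L$. With $Y=e^{y(\ell-L)}$, we then have $X(\ell-L)=\bar zY/a$.

Let $\tilde Y$ be the point of $[1/\rho,\rho]$ nearest to $Y$. On the remaining interval, use the combination from Theorem 1 whose mean growth factor is $a/\tilde Y$. The conditional mean of $X(\ell)$ is then $\bar zY/\tilde Y$. Its conditional second moment is at most $\kappa_\infty+\eta_1$ times the square of this.

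We have $Y/\tilde Y\ge\mathbf 1_{\{Y\ge1/\rho\}}$ and $(Y/\tilde Y)^2\le1+Y^2/\rho^2$. By (12), for all large $\ell$,
$$
E[X(\ell)]\ge\bar z\,(1-\Gamma\rho^{-\beta}),\qquad
E[X(\ell)^2]\le(\kappa_\infty+\eta_1)\,\bar z^2\,(1+\Gamma\rho^{-2}).
$$
Choosing $\eta_1$ small and then $\rho$ large gives the stated bounds. The construction uses one feedback, two fixed gain processes and continuous weights, so it is measurable in $\ell$. ∎

The probability that the Kelly gain reaches the level $z$ at time $T$ is
$$
\pi_T(z)=P(X_0(T)\ge z)=\Phi\Big(\frac{g_0T-\log z}{s_0\sqrt T}\Big).
$$

**Theorem 2.** *Suppose that $g_2<g_0$, and fix $\Lambda>0$. Then $1<\kappa_\infty<\infty$, and as $T\to\infty$,*
$$
v(\mathcal P^T_{\rm MV}(z))=(1+o(1))\left[e^{2g_2T}+\Big(\frac{\kappa_\infty}{\pi_T(z)}-1\Big)z^2\right] \tag{13}
$$
*uniformly for $e^{\mu(K_2)T}\le z\le e^{g_0T+\Lambda\sqrt T}$.*

*Proof.* Lemmas 2 and 3 give $1<\kappa_\infty<\infty$. The targets are feasible for large $T$ because $g_0<g_1$. By (8) and $\kappa_\infty>1$, it suffices to prove
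$$
F_T(z)=(1+o(1))\big[e^{2g_2T}+\kappa_\infty z^2/\pi_T(z)\big] \tag{14}
$$
uniformly for $0<z\le e^{g_0T+\Lambda\sqrt T}$.

Take any sequence of such pairs $(T,z)$ with $T\to\infty$. After passing to a subsequence, we may assume that
$$
\pi_T(z)\to\pi\in(0,1],\qquad ze^{-g_2T}\to\zeta\in[0,\infty].
$$
If $\zeta<\infty$, then $\pi=1$. We will use the fact that the limit $\pi$ is unchanged if $T$ is altered by $O(1)$ and $\log z$ by $O(\log T)$.

*Lower bound.* If $\zeta=0$, the bound $E[X(T)^2]\ge e^{2g_2T}$ from Lemma 1(i) suffices. Otherwise, fix $L$, put $t=T-L$, and consider a gain process with $E[X(T)]\ge z$. The error terms below are uniform over such processes.

Suppose that $\zeta=\infty$, and let $\mathcal E=\{X(t)\ge z/T\}$. Lemma 1(i) gives $E[X(T);\mathcal E^c]\le e^{g_1L}z/T$. Lemma 1(ii) gives
$$
P(\mathcal E)\le P\big(X(t)\ge TX_0(t)\big)+P\big(X_0(t)\ge z/T^2\big)\le\pi+o(1).
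$$
By (5), $E[X(T)^2]\ge(1-o(1))\kappa_Lz^2/\pi$. Since $e^{2g_2T}=o(z^2)$, letting $L\to\infty$ settles this case.

Suppose that $0<\zeta<\infty$. We may assume that $E[X(T)^2]\le(2+\kappa_\infty\zeta^2)e^{2g_2T}$, since the desired bound holds otherwise. Let $\mathcal E=\{X(t)>Te^{g_2t}\}$. The submartingale property and Markov's inequality give $P(\mathcal E)=O(T^{-2})$. Hence $E[X(T);\mathcal E]=o(z)$ by the Cauchy–Schwarz inequality. Applying (5) to $\mathcal E^c$ yields
$$
E[X(T)^2;\mathcal E^c]\ge(1-o(1))\,\kappa_Lz^2. \tag{15}
$$

Let $\tilde P$ have density $Z_2(T)$. Under $\tilde P$, the drift of $\log X$ is $h_2(K)+s(K)^2\ge g_2+s_-^2$. Its martingale part has variance at most $s_+^2t$ at time $t$. Chebyshev's inequality gives $\tilde P(\mathcal E)\to1$. Since $X(T)^2\ge e^{2g_2T}Z_2(T)$,
$$
E[X(T)^2;\mathcal E]\ge(1-o(1))\,e^{2g_2T}. \tag{16}
$$
Add (15) and (16), and let $L\to\infty$.

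*Upper bound.* Since $F_T$ is nondecreasing, the case $\zeta=0$ follows from the case of small positive $\zeta$. So assume that $\zeta>0$.

Fix $c\in(g_2,g_0)$ and $\eta>0$. Take $T_0$ from Lemma 3, enlarged so that $e^{-2(c-g_2)T_0}\le\eta$. Define
$$
\bar z=(1+\eta)z/\pi,\qquad \xi(t)=\bar z\,e^{-c(T-t)} .
$$
Consider the following policy.

1. Start with the gain $K_2$ if $\xi(0)\le1$, and with $K_0$ otherwise. Let $\tau$ be the first time at which this constant-gain process meets $\xi$.
2. On $\mathcal A=\{\tau\le T-T_0\}$, switch at time $\tau$ to the process $K^{T-\tau}$ of Lemma 3, driven by the restarted Brownian motion.
3. On $\mathcal A^c$, use $K_2$ after time $T-T_0$.

On $\mathcal A$, the strong Markov property gives $E_\tau[X(T)]\ge\bar z$ and $E_\tau[X(T)^2]\le(\kappa_\infty+\eta)\bar z^2$.

If $\xi(0)\le1$, then $X(T)=X_2(T)$ on $\mathcal A^c$. This event then contributes at most $e^{2g_2T}$ to the second moment. If $\xi(0)>1$, then $X(T-T_0)<\bar ze^{-cT_0}$ on $\mathcal A^c$, so it contributes at most $\eta\bar z^2$. In both cases,
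$$
\begin{aligned}
E[X(T)]&\ge P(\mathcal A)\,\bar z,\\
E[X(T)^2]&\le e^{2g_2T}+\big((\kappa_\infty+\eta)P(\mathcal A)+\eta\big)\bar z^2.
\end{aligned} \tag{17}
$$

It remains to show that $P(\mathcal A)\to\pi$. We may treat the two cases along separate subsequences.

If $\xi(0)\le1$, then $z\le e^{cT}$, so $\pi=1$. On $\mathcal A^c$ we have $X_2(T-T_0)>\bar ze^{-cT_0}$. The right side is at least a fixed positive multiple of $e^{g_2T}$, because $\zeta>0$. The drift of $\log X_2$ is $g_2-s_2^2<g_2$, so $P(\mathcal A^c)\to0$.

If $\xi(0)>1$, then $\mathcal A$ contains the event $\{X_0(T-T_0)\ge\xi(T-T_0)\}$, whose probability tends to $\pi$. For the reverse inequality, note that $\log(X_0/\xi)$ is a Brownian motion with positive drift. After reaching zero, it falls below $-\log T$ with probability $o(1)$. Thus
$$
(1-o(1))P(\mathcal A)\le P(X_0(T)\ge\bar z/T)\to\pi .
$$

The policy therefore has mean at least $z$ for large $T$. In (17), let $T\to\infty$ and then $\eta\downarrow0$. This proves (14). ∎

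When $(g_0T-\log z)/\sqrt T\to+\infty$, we have $\pi_T(z)\to1$, and (13) becomes the hyperbola
$$
{\rm Var}[X(T)]\sim e^{2g_2T}+z^2/S_\infty^2 .
$$
Its vertex is given by the Riccati solution of [16]. For $z=e^{gT}$ with $g_2<g<g_0$, only the second term matters. The limiting ratio of mean to standard deviation is then $S_\infty$, whatever the value of $g$. At $g=g_0$, the limiting moment ratio is $2\kappa_\infty$.

## 4 Growth Rates for Problem $(\mathcal P^T_{\rm MV})$ in the General Case

We now drop the condition $g_2<g_0$. For $g\le g_1$, define
$$
J(g)=\sup_{0\le p<1}\ \frac{p}{1-p}\,(g-g_p).
$$
The map $p\mapsto g_p$ is continuous and nondecreasing on $[0,1]$. Hence $J(g)=0$ for $g\le g_0$, and $J(g)>0$ for $g>g_0$. Since $g_p\ge g_1-(1-p)s_+^2/2$, the function $J$ is finite. It is convex, nondecreasing and lower semicontinuous, and therefore continuous on $(-\infty,g_1]$.

**Theorem 3.** *For every $g<g_1$,*
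$$
\lim_{T\to\infty}\frac1T\log F_T(e^{gT})=\max\{2g_2,\ 2g+J(g)\}. \tag{18}
$$
*If also $g\ge\mu(K_2)$, then $T^{-1}\log v(\mathcal P^T_{\rm MV}(e^{gT}))$ has the same limit.*

*Proof.* For $0<p<1$, Hölder's inequality gives $(E[X])^{2-p}\le E[X^p]\,(E[X^2])^{1-p}$. Together with Lemma 1(i), this yields
$$
F_T(e^{gT})\ge\exp\big(T\max\{2g_2,\,2g+J(g)\}\big)\qquad(T>0,\ g\le g_1). \tag{19}
$$

For the upper bound, take $\bar g\in(g_0,g_1)$. The function $p\mapsto g_p+p(1-p)s_p^2/2$ is continuous on $[0,1)$. It equals $g_0$ at $0$ and tends to $g_1$ as $p\uparrow1$. Choose $p\in(0,1)$ at which it equals $\bar g$, and put $w=g_p+ps_p^2/2$. Then
$$
\begin{aligned}
pg_p+(1-p)w&=\bar g,\\
pg_p+(2-p)w&=2\bar g+\tfrac p{1-p}(\bar g-g_p)\le2\bar g+J(\bar g).
\end{aligned} \tag{20}
$$
Use $K_p$ until the time
$$
\tau=T\wedge\inf\{t:|\log X_p(t)-wt|=\sqrt T\},
$$
and use $K_2$ afterwards.

Let $\tilde P$ have density $X_p(T)^pe^{-pg_pT}$. Under $\tilde P$, the process $\log X_p(t)-wt$ is a driftless Brownian motion with volatility $s_p$. By scaling, $\alpha=\tilde P(\tau=T)$ is positive and does not depend on $T$. From (20),
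$$
E[X(T)]\ge\tilde E\big[X_p(T)^{1-p}e^{pg_pT};\tau=T\big]\ge\alpha\,e^{\bar gT-\sqrt T},
$$
and
$$
\begin{aligned}
E[X(T)^2]&=\tilde E\big[X_p(\tau)^{2-p}e^{pg_p\tau+2g_2(T-\tau)}\big]\\
&\le\exp\big(2\sqrt T+T\max\{2g_2,\,2\bar g+J(\bar g)\}\big).
\end{aligned}
$$

For $g<\bar g$ and large $T$, this policy has mean at least $e^{gT}$. Letting $\bar g\downarrow\max\{g,g_0\}$ proves (18) when $g\ge g_0$ or $g_2\ge g_0$. If both $g$ and $g_2$ are below $g_0$, then (18) follows from (14).

Finally, $F_T(z)\ge\kappa_1z^2$ for $T\ge1$, and $\kappa_1>1$. The statement about the variance now follows from (8). ∎

We can now classify the behavior of the best ratio.

**Theorem 4.** *As $T\to\infty$, the following statements hold.*

*(i) If $g_2<g_0$, then $S_T$ decreases to $S_\infty\in(0,\infty)$.*

*(ii) If $g_2=g_0$, then $S_T=T^{-1/4+o(1)}$.*

*(iii) If $g_2>g_0$, then $S_T=e^{-\Delta T/2+o(T)}$, where*
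$$
\Delta=\min_{g\le g_1}\max\{2(g_2-g),\,J(g)\}>0 .
$$

*Proof.* Part (i) follows from Lemmas 1–3.

In (iii), the function being minimized is continuous and tends to infinity as $g\to-\infty$. It is positive, because every $g$ satisfies $g<g_2$ or $g>g_0$. Thus $\Delta>0$. Applying (19) at the actual mean of a policy gives $\kappa_T\ge e^{\Delta T}$. Conversely, $\kappa_T\le e^{-2gT}F_T(e^{gT})$ for each $g<g_1$. Theorem 3 and continuity at $g_1$ give $T^{-1}\log\kappa_T\to\Delta$.

For (ii), replace $A$ by $A-g_0$. This leaves $\kappa_T$ unchanged and makes $g_0=g_2=0$. Now $X^2$ is a submartingale for every gain process, and $\chi=\log X_0$ is a driftless Brownian motion with volatility $s_0$. We show that $\kappa_T=T^{1/2+o(1)}$.

*Lower bound on $\kappa_T$.* Fix a gain process and put $U=X/X_0$. Let $\chi^*$ and $X^*$ be the maxima of $\chi$ and $X$ on $[0,T]$. For integers $j\ge0$, let $\tau_j$ be the first time at which $\chi=j$. Define
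$$
\mathcal E=\{\chi^*-\chi(T)\le2\log T\}\ \cup\ \bigcup_{j\ge0}\{\tau_j\le T,\ U(T)>T\,U(\tau_j)\}.
$$
The variable $\chi^*-\chi(T)$ has the same law as $|\chi(T)|$. By Lemma 1(ii) and optional sampling, the $j$th event in the union has probability at most $P(\tau_j\le T)/T$. Hence
$$
P(\mathcal E)\le\frac{2\log T}{s_0\sqrt T}+\frac{1+E[\chi^*]}T=O\Big(\frac{\log T}{\sqrt T}\Big).
$$
Outside $\mathcal E$, take $j=\lfloor\chi^*\rfloor$. Then
$$
X(T)\le T\,X(\tau_j)\,e^{\chi(T)-j}\le eX^*/T .
$$
Doob's maximal inequality for $X^2$ gives $P(X^*\ge\lambda)\le\|X(T)\|_2^2/\lambda^2$. Integrating, $E[X^*]\le2\|X(T)\|_2$. It follows that
$$
E[X(T)]\le\|X(T)\|_2\big(\sqrt{P(\mathcal E)}+2e/T\big).
$$
The bound on $P(\mathcal E)$ does not depend on the gain process. Thus $1/\kappa_T=O(T^{-1/2}\log T)$.

*Upper bound on $\kappa_T$.* We have $g_p\ge h_p(K_0)=ps_0^2/2$. Only values $p\le2g/s_0^2$ therefore contribute to $J(g)$, so $J(g)=O(g^2)$ as $g\downarrow0$. Given $\varepsilon>0$, choose $g\in(0,g_1)$ with $J(g)<\varepsilon g$.

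Put $N=\lfloor T-(2/g)\log T\rfloor$ and $\ell=T-N$. By Theorem 3, for large $T$ there is a gain process on $[0,\ell]$ whose terminal state $Y$ satisfies $E[Y]\ge e^{g\ell}$ and $E[Y^2]\le e^{(2+\varepsilon)g\ell}$. In particular,
$$
E[Y]\ge T^2,\qquad \|Y\|_2/E[Y]=O(T^\varepsilon). \tag{21}
$$

Use two accounts, as in Lemma 1(iii). The main account starts at $1$ and uses $K_0$. The reserve starts at $0$ and always uses $K_2$. At each of the times $1,\dots,N$, move any excess of the main account over $1$ to the reserve. After the transfer at time $N$, the main account equals
$$
\exp\Big(\chi(N)-\max_{j=0,\dots,N}\chi(j)\Big).
$$

We use Sparre Andersen's theorem [5, Chapter XII]. For independent, identically distributed steps with a symmetric continuous law, it states that the first $N$ partial sums are all nonnegative with probability $\alpha_N=\binom{2N}N4^{-N}$. By time reversal, the main account equals $1$ with probability $\alpha_N\ge1/(2\sqrt N)$.

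On that event, run the main account with the gain process generating $Y$. Otherwise, move it to the reserve.

Each of the $N+1$ transfers has $L^2$ norm at most $\|X_0(1)\|_2=e^{s_0^2}$. The gain $K_2$ preserves this norm, because $g_2=0$. By the triangle inequality, the reserve at time $T$ has norm $O(T)$. Using (21),
$$
\sqrt{\kappa_T}\le\frac{\sqrt{\alpha_N}\,\|Y\|_2+O(T)}{\alpha_NE[Y]}=O(T^{1/4+\varepsilon}).
$$
Since $\varepsilon$ is arbitrary, (ii) follows. ∎

The criterion $g_2<g_0$ can be checked without solving a differential equation. It asks for two feasible gains whose drifts differ by more than the average of their variances:
$$
\mu(K^a)-\mu(K^b)>\tfrac12\big(s(K^a)^2+s(K^b)^2\big). \tag{22}
$$

## 5 Application to Portfolio Selection with Mandatory Investment

Consider a market with constant interest rate $r$, excess return vector $b$ and nonsingular volatility matrix $\sigma$. Wealth follows (1) with $A=r$, $B=b$, $C=0$ and $D=\sigma$. A gain is a vector of portfolio proportions, and Assumption 2 says that $0\notin\mathcal K$. This covers bands with a positive minimum exposure. It also covers the simplex of long-only, fully invested portfolios.

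The best Sharpe ratio of terminal wealth is
$$
{\rm SR}_T=\sup_{K(\cdot)}\frac{E[X(T)]-e^{rT}}{\sqrt{{\rm Var}[X(T)]}} .
$$

**Theorem 5.** *Let $\mathcal K$ be nonempty and bounded, with $0\notin\mathcal K$.*

*(i) If $r<g_0$, then ${\rm SR}_T\to S_\infty$. This limit is positive if and only if two portfolios in $\mathcal K$ satisfy (22).*

*(ii) Let $K^a,K^b\in\mathcal K$ and $h_2(K^b)<c<h_0(K^a)$. Put*
$$
\psi(p)=\frac1{h_p(K^a)-c}+\frac1{c-h_p(K^b)},\qquad p=0,1,2 .
$$
*Then*
$$
S_\infty\ge\Big(\frac{\psi(0)\psi(2)}{\psi(1)^2}-1\Big)^{-1/2}. \tag{23}
$$

*Proof.* We always have ${\rm SR}_T\le S_T$. If $g_2<g_0$, apply Theorem 2 to $z=e^{gT}$ with $\max\{r,g_2\}<g<g_0$. This gives $\liminf{\rm SR}_T\ge S_\infty$. If $g_2\ge g_0$, then $S_\infty=0$, while ${\rm SR}_T>0$ because $\mu(K_0)>r$. Together with Theorem 4, this proves (i).

For (ii), use the feedback (11) with a different function $\varphi$. Let it equal $K^a$ on $(-\infty,0]$, equal $K^b$ on $[\varepsilon,\infty)$, and be affine in between. The diffusion $y$ has an invariant probability density proportional to
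$$
q_\varepsilon(y)=\frac1{s(\varphi(y))^2}\exp\Big(\int_0^y\frac{2\,(h_0(\varphi(w))-c)}{s(\varphi(w))^2}\,dw\Big).
$$
From every initial point, $E[e^{2y(T)}]\ge\kappa_T(E[e^{y(T)}])^2$. Integrate this against the invariant law and apply Jensen's inequality. The result is
$$
\kappa_T\le\frac{\int q_\varepsilon\,dy\ \int e^{2y}q_\varepsilon\,dy}{\big(\int e^{y}q_\varepsilon\,dy\big)^2}.
$$
Outside $[0,\varepsilon]$ the integrands are exponentials. Direct integration gives $\int e^{py}q_\varepsilon\,dy\to\psi(p)/2$ as $\varepsilon\downarrow0$, for $p=0,1,2$. Letting $T\to\infty$ proves (23). ∎

For fully invested portfolios, Lemma 2 supplies an explicit upper bound as well. If the expected returns are not all equal, (7) holds for the static minimum-variance hyperbola [13]. Then $\nu$ is the volatility at its vertex and $\theta$ is the slope of its asymptote, and $S_\infty\le\theta/\nu$.

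The dynamic and buy-and-hold policies are compared numerically in [16]. Under full investment, the comparison can be made for every long-only buy-and-hold portfolio. Let asset $i$ have the largest expected return among those held, with initial weight $w_i>0$. The moment ratio is then at least $w_i^2e^{(\sigma\sigma')_{ii}T}$. The ratio of mean to standard deviation of any fixed such portfolio therefore decays exponentially. Under (22), dynamic trading keeps it bounded away from zero.

## 6 Illustrative Examples

**Example 1.** Consider one risky asset with $b>0$ and the constraint $k_1x\le u\le k_2x$, where $0<k_1<k_2$. Let $\omega=b/\sigma^2$ be the unconstrained Kelly proportion. Then $K_2=k_1$, and
$$
g_2=r+\sigma^2(\omega k_1+k_1^2/2).
$$
If $k_1\le\omega\le k_2$, then $g_0=r+\sigma^2\omega^2/2$. In this case,
$$
S_\infty>0\quad\Longleftrightarrow\quad k_1<(\sqrt2-1)\,\omega .
$$
The minimum exposure must thus be below about $41\%$ of the Kelly proportion.

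For the band $[0.2,0.8]$, checking also the cases $\omega<0.2$ and $\omega>0.8$ gives the single threshold $\omega^*=0.2(1+\sqrt2)\approx0.483$. Parts (i), (ii) and (iii) of Theorem 4 apply when $\omega>\omega^*$, $\omega=\omega^*$ and $\omega<\omega^*$, respectively.

**Example 2.** Take the six-sector monthly parameters of [16, Example 2], and require the portfolio to be long-only and fully invested. Let $K^a$ hold only the first sector and $K^b$ only the second. Then
$$
\begin{aligned}
\mu(K^a)&=0.0321,& s(K^a)^2&=0.00762379,\\
\mu(K^b)&=0.0123,& s(K^b)^2&=0.00155458 .
\end{aligned}
$$
Hence $g_2<0.0131$ and $g_0>0.0282$. With $c=0.018$, we find $\psi(0)\psi(2)/\psi(1)^2\approx1.0735$, so $S_\infty>3.6$.

Consider any monthly target growth rate in $[0.0131,0.0282]$. By Theorem 2, the minimal standard deviation is asymptotically a fraction of the mean that does not depend on this rate. The fraction is below $28\%$. For every fixed constant-mix or buy-and-hold portfolio in the simplex, the corresponding fraction tends to infinity.

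## 7 Conclusion

We have described the long-horizon MV frontier for constant coefficients and bounded state-proportional constraints that exclude a riskless position. The ratio of mean to standard deviation can be kept away from zero exactly when the Kelly growth rate exceeds the smallest root-mean-square growth rate. In that case, over the range of Theorem 2, the frontier is determined asymptotically by the Riccati solution of [16], the law of the Kelly process and the single constant $S_\infty$.

We have bounded $S_\infty$ from both sides but have no closed formula for it. Other open questions are whether the $o(1)$ in the critical exponent can be removed, and what replaces (22) when the coefficients are random.
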